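# PARTIALLY LINEAR ESTIMATION WITH POLYNOMIAL LINKS OF ARBITRARY POLYNOMIAL INDICES OF GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partial linear model whose nonlinear component is an unknown polynomial of degree $r$ in $d$ unknown polynomials of degree $k$ of a standard normal predictor in $\mathbb R^q$. For fixed $k,d,r$ and an identifiable linear part of fixed dimension with subexponential covariates, we construct an alternating estimator based on sufficient dimension reduction. It attains any fixed accuracy with $O(q^k)$ observations and $O(q^{3k})$ real-number operations. The order $q^k$ is optimal, whereas series regression needs order $q^{kr}$. No linearity, genericity or conditioning assumption is placed on the indices or the link. The errors are independent of the predictors and need no moments. The sample size is polynomial in the inverse accuracy, and nearly logarithmic in it when there is no noise. The constants are not explicit. The main tool is a stability theorem: such a function is determined, up to a dimension-free multiple of the error, by a bounded number of linear sketches of degree at most $k$.

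**Mathematics Subject Classification.** 62G08, 62J02, 62B05, 68Q32.

**Keywords and phrases.** Partial linear model, sufficient dimension reduction, linearity condition, hierarchical polynomial, Wiener chaos.

## 1. Introduction

A partial linear model relates a response $Y$ to predictors $X\in\mathbb R^p$ and $Z\in\mathbb R^q$ through

$$Y=\mu+X^T\beta+g(Z)+\varepsilon, \tag{1.1}$$

with $\beta$ and $g$ unknown; see Robinson [21]. Yoshida [25] proposed to expand $Z$ in a basis $\phi(Z)\in\mathbb R^K$ and to apply sufficient dimension reduction (SDR) to the basis. The nonlinear component then takes the form

$$g(z)=h(\Theta^T\phi(z)),\qquad \Theta\in\mathbb R^{K\times d}. \tag{1.2}$$

His estimator alternates between sliced inverse regression (SIR, [17]) on the partial residuals and a regression for the remaining parameters, so that $X$ is never regressed on $Z$. His theory treats fixed $K$, linear $h$ and no model bias, and it assumes the linearity condition for $\phi(Z)$. He suggests that a large basis should satisfy this condition, and he names large $q$ as a direction for further work.

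Basis functions are nonlinear functions of one another, however, and the linearity condition can fail completely (Section 4.1). This leaves a basic question about (1.2). Can a nonlinear $h$ be fitted in polynomial time from a number of observations proportional to $K$, whatever $\Theta$ may be?

We study the question when $Z$ is standard normal, $\phi$ spans the polynomials of degree at most $k$, and $h$ is a polynomial of degree at most $r$. Then $K$ is of order $q^k$, while a series containing $g$ has order $q^{kr}$ terms. For $k=1$ this is the Gaussian multi-index model, in which the linearity condition holds. It was treated by Chen and Meka [5]; see also Damian *et al.* [6].

For $k\ge2$ such functions are known as hierarchical polynomials. Following Nichani *et al.* [19], Wang *et al.* [24] showed that a three-layer network learns them from about $q^k$ observations in a special case. There $d=1$, the link has a nonzero first Hermite coefficient, and the index is a balanced sum of many independent pieces. Fu *et al.* [11] treated several well-spread quadratic indices with about $q^4$ observations, and Tabanelli *et al.* [22] studied spectral estimators for random indices. In these works the indices are nearly normal, which provides an approximate linearity condition. Diakonikolas *et al.* [8] use a Gaussian replacement argument for the related problem of learning intersections of quadratic threshold functions, with cost polynomial in $q$. We know of no polynomial-time result with sample size of order $q^k$ for all indices of degree $k\ge 2$.

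We prove such a result for every fixed $k,d,r$. The indices may be far from normal and algebraically dependent. The link may have arbitrarily large coefficients whose contributions nearly cancel. The estimator also tolerates a model bias up to a constant multiple of the target accuracy.

The proof has two parts. First, second-order inverse regression reduces the error by any given constant factor, provided that the directions found are repeatedly decomposed into nearly normal factors. This combines a tail argument of Chen and Meka [5] with the decompositions of Kane [15] and De and Servedio [7]. This step cannot simply be repeated, because each repetition greatly increases the number of indices. The second part is a stability theorem that brings this number back to a fixed value and loses only a constant factor in the error. It is a quantitative Gaussian counterpart of an algebraic argument of Draisma [10] and Bik *et al.* [1].

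Section 2 describes the estimator and Section 3 states the theorems. Examples follow in Section 4, and Section 5 discusses the limitations. The Appendix contains the proofs.

## 2. Estimation

We observe independent copies of $(Y,X,Z)$, where $Z\sim N(0,I_q)$ and

$$Y=\mu+X^T\beta+g(Z)+\xi(X,Z)+\varepsilon. \tag{2.1}$$

The term $\xi$ is a model bias. We write $\|\cdot\|_s$ for the $L^s$ norm, $\|\cdot\|=\|\cdot\|_2$, $\operatorname{sd}(f)=\|f-Ef\|$, and $|\cdot|$ for the Euclidean norm. The error of a pair $(\hat\beta,\hat g)$ is

$$|\hat\beta-\beta|+\operatorname{sd}(\hat g-g),$$

since additive constants are absorbed by $\mu$.

Let $\mathcal P_j$ be the polynomials of degree at most $j$ on $\mathbb R^q$. Fix $k\ge1$, put $K=\dim\mathcal P_k=\binom{q+k}{k}$, and let $\phi$ be the orthonormal Hermite basis of $\mathcal P_k$. The model (1.2) becomes

$$\mathcal C(d,r)=\{h(F_1,\dots,F_d):F_i\in\mathcal P_k,\ h\text{ a polynomial of degree at most }r\}.$$

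For a finite list $V$ of polynomials, $\mathcal A_L(V)$ denotes the polynomials of degree at most $L$ in the members of $V$. The estimator uses three devices.

*Transformed responses.* Let $W$ be a response with empirical characteristic function $\hat\chi$. Given an order $J$, a step $t>0$ and numbers $m_0=1,m_1,\dots,m_J$, put $\pi(s)=\sum_{j\le J}m_j(\mathrm is)^j/j!$ and

$$T(W)=\operatorname{Re}\Big\{(\mathrm it)^{-J}\sum_{l=0}^J(-1)^{J-l}\binom Jl\frac{\pi(lt)}{\hat\chi(lt)}\,e^{\mathrm iltW}\Big\}. \tag{2.2}$$

We set $T=0$ if some $|\hat\chi(lt)|<1/8$. When the $m_j$ are close to the moments of the signal in $W$, the conditional mean of $T$ is close to the $J$th power of the signal.

*Frames.* Let $\mathcal H_j=\mathcal P_j\cap\mathcal P_{j-1}^\perp$ be the $j$th Wiener chaos. We identify it isometrically with the symmetric tensors of order $j$. For $V\in\mathcal H_j$, let $\rho(V)$ be the largest operator norm of its tensor arranged as a $q^i\times q^{j-i}$ matrix, $0<i<j$. Put $\rho=0$ on $\mathcal H_1$. A *$\tau$-frame* is an orthonormal list whose members each lie in one of $\mathcal H_1,\dots,\mathcal H_k$ and satisfy $\rho\le\tau$. Lemma A.2 computes a frame in terms of which given polynomials can be approximated.

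*Sketches.* A *sketch* is a random linear operator

$$(\mathsf Lf)(y)=\sum_l a_l\,f(w_l+s_ly). \tag{2.3}$$

The sum is finite, $a_l\in\mathbb R$ and $s_l\in[-1,1]$ are constants, and $w_l\sim N(0,(1-s_l^2)I_q)$. The $w_l$ may be dependent. By the triangle inequality,

$$E\|\mathsf Lf\|^2\le\Big(\sum_l|a_l|\Big)^2\|f\|^2. \tag{2.4}$$

A composition of independent sketches is a sketch.

We start from $(\hat\beta,\hat g)=(0,0)$ and a bound $\Delta$ for its error. One iteration consists of four steps. Every estimation uses fresh observations, and the grids and other tuning constants are chosen in the Appendix.

**Step 1.** For $b$ in a finite grid of the unit ball of $\mathbb R^p$, form the partial residual
$$W_b=\{Y-X^T\hat\beta-\hat g(Z)\}/\Delta-X^Tb.$$
Compute $T(W_b)$ for finitely many choices of $J$ and $(m_j)$.

**Step 2.** For each such $T$, start from the empty frame $V$ and perform a fixed number of rounds. In a round, let $\hat T$ be the least squares fit of $T$ on $\mathcal A_L(V)$. For each $a$ in a finite set of polynomials in $V$, compute a truncated sample version of

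$$E[(T-\hat T)\,a\,\phi(Z)\phi(Z)^T]. \tag{2.5}$$

Let $\theta_a$ be a unit eigenvector for its eigenvalue of largest modulus. Replace $V$ by a frame computed from $V$ and the polynomials $\theta_a^T\phi$, and increase $L$. Let $\mathcal A$ be the sum of all the spaces $\mathcal A_L(V)$ that occur.

**Step 3.** Fit the transform of $W_0$ with $J=1$, $m_1=0$ by least squares on $X$ and $\mathcal A$. Write the fit as $X^T\hat b+\hat f$. The new estimate of $\beta$ is $\hat\beta+\Delta\hat b$.

**Step 4.** Draw the sketches $\mathsf L_1,\dots,\mathsf L_M$ of Theorem 3.1. From them compute indices $u_1,\dots,u_M\in\mathcal P_k$ that approximate $\mathsf L_i(\hat g+\Delta\hat f)$. The new estimate of $g$ is the least squares fit of $\hat g+\Delta\hat f$ by a polynomial in $u$, computed on simulated normal inputs.

We run several independent copies of these steps, keep the most central output, and halve $\Delta$.

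**Remark 2.1.** The matrix (2.5) is a conditional version of the principal Hessian directions matrix of Li [18]. Characteristic functions of the response were used in SDR by Zhu and Zeng [26]. In (2.2), division by $\hat\chi$ removes the unknown error distribution.

**Remark 2.2.** The matrix $\Theta$ is not identified in general, even up to its span. For example, $z_1^2z_2^2$ is a function of $z_1z_2$ and also of $(z_1^2,z_2^2)$. As in nonlinear SDR [16], the aim is to find some sufficient reduction. Ours has $M$ indices, where $M$ may exceed $d$ but depends neither on $q$ nor on the accuracy.

## 3. Theoretical result

We begin with the result behind Step 4. Given weights $k_1,\dots,k_M$, the weighted degree of $u_1^{e_1}\cdots u_M^{e_M}$ is $\sum_ik_ie_i$.

**Theorem 3.1.** *Fix positive integers $k,d,r,D$. There are sketches $\mathsf L_1,\dots,\mathsf L_M$ and weights $1\le k_i\le k$ with $\mathsf L_i\mathcal P_D\subset\mathcal P_{k_i}$. The number $M$, the weights and the constants in (2.3) do not depend on $q$. For each $\alpha\in(0,1)$ there is $C=C(k,d,r,D,\alpha)$ with the following property.*

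*Let $q\ge1$, $g\in\mathcal C(d,r)\cap\mathcal P_D$ and $\delta>0$. With probability at least $1-\alpha$, there is a polynomial $H$ of weighted degree at most $D$ such that*

$$\|g-H(u_1,\dots,u_M)\|\le C\delta$$

*for all $u_i\in\mathcal P_{k_i}$ with $\|u_i-\mathsf L_ig\|\le\delta$.*

The bound is linear in $\delta$, and $C$ depends neither on $\|g\|/\delta$ nor on a representation of $g$.

**Assumptions A.**

A1. $Z\sim N(0,I_q)$.

A2. $E\exp(|X|/\Lambda)\le2$ and $E[\operatorname{Var}(X|Z)]\succeq\Lambda^{-1}I_p$.

A3. $\varepsilon$ is independent of $(X,Z)$, and $|Ee^{\mathrm it\varepsilon}|\ge1/2$ whenever $\sigma|t|\le1$.

A4. $g\in\mathcal C(d,r)$ and $|\beta|+\operatorname{sd}(g)\le R$.

Every error distribution, including the Cauchy and slash distributions, satisfies the inequality in A3 for some finite $\sigma$. If the variance is finite, one may take $\sigma=\operatorname{sd}(\varepsilon)$. Assumption A2 imposes no structure on $E[X|Z]$.

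The estimator is given $k,d,r,\Lambda,\sigma,R$. Arithmetic on real numbers, evaluation of $e^{\mathrm it}$ and generation of a normal variable count as single operations. The spectral decomposition of a $K\times K$ matrix counts as $O(K^3)$ operations.

**Theorem 3.2.** *(i) Fix $k,d,r,p,\Lambda$. There are constants $C,s,M$ with the following property. Let $q\ge1$, $0<\delta\le R/2$, $0<\gamma\le1/2$ and $S=\lceil\log_2(R/\delta)\rceil$. The estimator of Section 2 uses at most*

$$n=\Big\lceil C\,K\,\big\{S+(\sigma/\delta)^s\big\}\log(S/\gamma)\Big\rceil \tag{3.1}$$

*observations and $Cn^3$ operations. It returns $\hat\beta$ and $\hat g=\hat h(\hat\Theta^T\phi)$, where $\hat\Theta\in\mathbb R^{K\times M}$ and $\hat h$ is a polynomial of degree at most $kr$. If Assumptions A hold and $\|\xi\|_s\le\delta/C$, then*

$$P\big(|\hat\beta-\beta|+\operatorname{sd}(\hat g-g)\le\delta\big)\ge1-\gamma.$$

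*(ii) Suppose that $n\le(K-1)/2$, that $X$ is independent of $Z$, and that $Y=g(Z)$. For every estimator there is $g\in\mathcal P_k$ with $\operatorname{sd}(g)=1$ such that $P(\operatorname{sd}(\hat g-g)\ge1/2)\ge1/6$.*

For fixed $R$ and $\sigma$ and no model bias, the estimator is therefore uniformly consistent as soon as $n/q^k\to\infty$. Without noise, accuracy $\delta$ costs $O(q^k\log(1/\delta)\log\log(1/\delta))$ observations as $\delta\to0$, at any fixed confidence level.

For inference on $\beta$ we let $q$ depend on $n$ and add the following conditions.

**Assumptions B.**

B1. $\xi=0$, the bound $R$ is fixed, and $\varepsilon$ has a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$.

B2. The coordinates of $E[X|Z]$ lie in $\mathcal P_k$, and $\operatorname{Var}(X|Z)\preceq\Lambda I_p$ almost surely.

Compute $\hat g$ from $\lfloor\sqrt{nK}\rfloor$ observations. On the remaining ones, let $\tilde\beta$ be the coefficient of $X$ in the least squares regression of $Y-\hat g(Z)$ on $(X,\phi(Z))$.

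**Theorem 3.3.** *Suppose that Assumptions A and B hold with $k,d,r,p,\Lambda$ fixed, and that $K/n\to0$. Put $\Sigma=E[\operatorname{Var}(X|Z)]$. If $\delta$ and $\gamma$ tend to zero slowly enough, then*

$$\sqrt n\,\Sigma^{1/2}(\tilde\beta-\beta)\xrightarrow{D}N(0,\sigma^2I_p).$$

**Remark 3.4.** The matrix $\sigma^2\Sigma^{-1}$ is the efficiency bound of Chamberlain [4] for homoscedastic mean regression. It is reached here with far fewer observations than the dimension of $\mathcal P_{kr}$ when $r\ge2$ and $q^k\ll n\ll q^{kr}$.

## 4. Example

### 4.1. Failure of the linearity condition

Let $k=2$ and $Y=(Z_1Z_2)^2+\varepsilon$. The law of $(Y,Z)$ is unchanged when the sign of one coordinate of $Z$ is reversed, or when $Z_1$ and $Z_2$ are exchanged. The other coordinates are independent of $(Y,Z_1,Z_2)$. Hence the only index that population SIR on $\phi(Z)$ can return is $z_1^2+z_2^2-2$, however large $q$ is. This index is orthogonal to $z_1z_2$, and $g$ is not a function of it. Theorem 3.2 applies with $d=1$ and $r=2$, and gives a sample size of order $q^2$.

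### 4.2. A radial basis

Let $k\ge2$ and take the radial functions $|z-w_j|^{2k}$, with any number of knots $w_j$ in any position. Every linear combination of them has the form $\sum_{i\le k}|z|^{2i}P_i(z)$ with $P_i\in\mathcal P_k$. Since $|z|^2\in\mathcal P_k$, a polynomial of degree $r$ in $d$ such combinations belongs to $\mathcal C((k+1)d+1,(k+1)r)$. The sample size is again of order $q^k$, and the knots need not be known.

### 4.3. Polynomial networks

Consider a network whose first hidden layer has arbitrary width and an activation of degree $k$. Suppose that it is followed by a fixed number of layers of fixed width, with polynomial activations of fixed degree. Its output belongs to $\mathcal C(d,r)$ for fixed $d,r$, whatever the weights are. The exponent of $q$ in the sample size is thus set by the first layer alone.

## 5. Discussion

For Gaussian predictors and polynomial links, dimension reduction on a basis expansion does not need the linearity condition. The required sample size has the same order in $q$ as linear regression on the basis.

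Our constants come from compactness and regularity arguments. They are not explicit and may be extremely large, so we report no numerical study. We also do not claim that the exponent $s$ in (3.1) is optimal. Nonpolynomial links and bases, including the thin plate basis of [25], are covered only to the extent that they are absorbed by $\xi$. Practical constants, the best dependence on $\sigma/\delta$ attainable in polynomial time, and non-Gaussian predictors remain open.

## Appendix

Constants, and quantities called bounded, never depend on $q$, on the unknown functions, or on $\Delta,\delta,\sigma$. They may depend on a failure probability $\alpha$. We use five standard facts.

**(F1)** If $f$ is a polynomial of degree $j$ in normal variables and $s\ge2$, then $\|f\|_s\le(s-1)^{j/2}\|f\|$ (hypercontractivity, [14]). By Hölder's inequality, substitution into a polynomial with bounded degree, coefficients and number of variables is Lipschitz from $L^2$ to $L^s$, on arguments of bounded degree and norm.

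**(F2)** For such $f\ne0$ with $j\ge1$, $P(|f|\le t\|f\|)\le Cjt^{1/j}$ (Carbery and Wright [3]).

**(F3)** Consider a bounded number of polynomials, each of norm at most one, lying in one of $\mathcal H_1,\dots,\mathcal H_k$ and satisfying $\rho\le\tau$. As $\tau\to0$, each joint moment differs by $o(1)$, uniformly, from that of the centered normal vector with the same covariance.

Indeed, the inequality $\|AA^T\|_F\le\|A\|_{op}\|A\|_F$ shows that all nontrivial self-contractions tend to zero. The theorems of Nualart–Peccati and Peccati–Tudor [20, Theorems 5.2.7 and 6.2.3] then give joint asymptotic normality along any sequence with convergent covariances. Moments converge by (F1).

**(F4)** Let $\mathcal A$ be a function space of bounded dimension on which $\|\cdot\|_4\le C\|\cdot\|$, and let $\Pi$ be the orthogonal projection on it. The least squares fit of $T$ on $\mathcal A$ from $N\ge C$ observations is within $CN^{-1/2}\|T-\Pi T\|_4$ of $\Pi T$, with probability at least $1-\alpha$. This is Chebyshev's inequality for the Gram matrix and the score in an orthonormal basis.

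**(F5)** Let $C_0$ be a large constant. Let $|w|\le b$, with $w=0$ when $|\phi(Z)|^2>C_0K$. For $N\ge CK$, the sample mean of $w\phi\phi^T$ is within $Cb\sqrt{K/N}$ of its expectation in operator norm, with probability at least $1-\alpha$.

This follows from a theorem of Tikhomirov [23]. For a centered isotropic vector in $\mathbb R^K$ with squared length $O(K)$ and bounded eighth moments in all directions, it bounds the error of the sample covariance by $C\sqrt{K/N}$, with probability at least $1-1/K$, when $N\ge2K$. Put $\phi'=\phi\,1\{|\phi|^2\le C_0K\}$. By (F1), $E\phi'\phi'^T\succeq I/2$. Apply the theorem to $\phi'$ and to $(2+w/b)^{1/2}\phi'$, after multiplying by a random sign and whitening, and subtract. If $K<2/\alpha$, first append independent random signs as extra coordinates.

**Proof of Theorem 3.1.** Replacing $g$ by $g/\delta$, we take $\delta=1$. We use induction on $D$, for all $d$ and $\alpha$ at once. If $D\le k$, take the identity, $k_1=D$ and $H(u)=u$.

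Let $D>k$. The two sketches $f\mapsto\{f(y)\pm(-1)^Df(-y)\}/2$ split $g$ into two members of $\mathcal C(2d,r)$. One has degree at most $D-1$ and is covered by the induction hypothesis. So we may suppose that $g\in\mathcal C(2d,r)$ has homogeneous components only in degrees $D,D-2,\dots$.

*The sketches.* Let $\mathcal V$ be the space of forms of degree $D$ on $\mathbb R^N$. Since $D>k$, we can fix $N$ with

$$\dim\mathcal V=\binom{N+D-1}{D}>2d\binom{N+k}{k}+\binom{2d+r}{r}. \tag{A.1}$$

Let $z_1,\dots,z_N,y$ be independent standard normal vectors in $\mathbb R^q$, and put $z(v)=\sum_iv_iz_i$. There is a unique form $G$ of degree $D$ on $\mathbb R^{N+1}$ with

$$G(v,s)=g(z(v)+sy)\qquad\text{when }|v|^2+s^2=1.$$

It is obtained by multiplying the component of degree $D-2j$ by $(|v|^2+s^2)^j$. Write

$$G(v,s)=\sum_{j=0}^Ds^jc_j(v).$$

Then $c_0\in\mathcal V$ does not depend on $y$, and $c_D=g(y)$. The coefficients of $c_j$ have degree at most $j$ in $y$, because $y$ always occurs with a factor $s$.

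Each coefficient of $G$ is a fixed linear combination of its values at finitely many unit vectors. As a function of $y$, it is therefore a sketch of $g$, and it belongs to $\mathcal C(d',r)$ for a constant $d'$. For $1\le j<D$, compose each coefficient map of $c_j$ with independent copies of the sketches given by the induction hypothesis for $(d',r,j)$. These compositions are the required sketches.

*An equation.* On the unit sphere, $c_0$ is a polynomial of degree at most $r$ in $2d$ polynomials of degree at most $k$ in $v$. By interpolation at finitely many unit vectors, $c_0$ lies in the image of a fixed polynomial map into $\mathcal V$. The number of arguments of this map is the right side of (A.1), so its coordinates are algebraically dependent. Hence there is a nonzero polynomial $\mathcal E$ on $\mathcal V$, independent of $q$ and $g$, with

$$\mathcal E(c_0)=0\qquad\text{for all }z_1,\dots,z_N.$$

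Choose unit vectors $a_i\in\mathbb R^N$ such that the powers $(a_i^Tv)^D$ form a basis of $\mathcal V$. Partial derivatives on $\mathcal V$ refer to this basis.

*An identity.* Let $Q$ be $\mathcal E$ or one of its partial derivatives of any order. Fix $i$, put $a=a_i$, and define isometries $\iota_\theta:\mathbb R^N\to\mathbb R^{N+1}$ by

$$\iota_\theta v=\big(v+(\cos\theta-1)(a^Tv)a,\ (a^Tv)\sin\theta\big).$$

By rotation invariance, $G\circ\iota_\theta$ has the same distribution as $c_0$.

Let $\tilde G=\sum_js^j\tilde c_j$ be any form of degree $D$ with $\tilde c_0=c_0$. Then

$$\tilde G(\iota_\theta v)=\sum_j(\sin\theta)^j(a^Tv)^j\,\tilde c_j\big(v+(\cos\theta-1)(a^Tv)a\big),$$

so $\tilde c_j$ enters with a factor $O(\theta^j)$. Give its coefficients weight $j$. The coefficient of $\theta^D$ in the Taylor series of $Q(\tilde G\circ\iota_\theta)$ then has weighted degree at most $D$. Its only term containing $\tilde c_D$ is $\lambda\tilde c_D$, where $\lambda=\partial_iQ(c_0)$.

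Moreover, $Q(\tilde G\circ\iota_\theta)$ is a trigonometric polynomial of bounded degree. This Taylor coefficient is therefore a fixed linear combination of its values at finitely many fixed angles $\theta_l$. We obtain

$$\lambda\tilde c_D+\Psi(\tilde c_1,\dots,\tilde c_{D-1})=\sum_lb_l\,Q(\tilde G\circ\iota_{\theta_l}). \tag{A.2}$$

Here $\Psi$ has weighted degree at most $D$, and its coefficients are fixed polynomials in $c_0$.

*The choice of $Q$.* For each multi-index $\nu$, let $\omega_\nu$ be the $L^2$ norm of $\partial^\nu\mathcal E(c_0)$ over $z_1,\dots,z_N$. Let $\omega=\max_\nu\omega_\nu$. Some derivative of $\mathcal E$ is a nonzero constant, so $\omega>0$. Since $\omega_0=0$, the maximum is attained at a multi-index of the form $\nu'+e_i$. Use this $i$ and $Q=\partial^{\nu'}\mathcal E$. Then $\|\lambda\|=\omega$, while $Q$ and all its derivatives have norm at most $\omega$ at $c_0$.

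By (F2), Markov's inequality and rotation invariance, with probability at least $1-\alpha/2$ over $z_1,\dots,z_N$,

$$|\lambda|\ge\omega/C,\qquad\|(\partial^\nu Q)(G\circ\iota_{\theta_l})\|_{L^2(y)}\le C\omega\quad\text{for all }\nu,l. \tag{A.3}$$

Fix such vectors and apply the induction hypothesis to every coefficient of $c_1,\dots,c_{D-1}$, with total failure probability $\alpha/2$. For all admissible $u$, this gives forms $\tilde c_j=H_j(u)$ whose coefficients are within $C$ of those of $c_j$ in $L^2(y)$. The polynomials $H_j$ have weighted degree at most $j$.

Put $\tilde c_D=g$, and expand $Q(\tilde G\circ\iota_{\theta_l})$ about $G\circ\iota_{\theta_l}$. By (A.3), Hölder's inequality and (F1), its norm in $L^2(y)$ is at most $C\omega$. Dividing (A.2) by $\lambda$ gives

$$\big\|g+\lambda^{-1}\Psi(H_1(u),\dots,H_{D-1}(u))\big\|\le C.$$

Thus $H=-\lambda^{-1}\Psi(H_1,\dots,H_{D-1})$ has the required properties. □

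Five lemmas prepare the proof of Theorem 3.2. For an integer $B\ge1$, call $f$ *$B$-bounded* if $f=H(F_1,\dots,F_B)$, where $F_i\in\mathcal P_k$, $\|F_i\|\le1$, and the degree and the absolute coefficients of $H$ are at most $B$. The first lemma deals with badly conditioned representations. For algebraic results on limits of decomposable polynomials, see [2].

**Lemma A.1.** *Given $d,r,D$ and a function $\Phi:\mathbb N\to(0,1)$, there is a constant $B_*$ with the following property. Every $f\in\mathcal C(d,r)\cap\mathcal P_D$ with $\|f\|\le1$ is within $\Phi(B)$ of a $B$-bounded function, for some $B\le B_*$.*

*Proof.* We claim that every norm-bounded sequence $f_n\in\mathcal C(d,r)\cap\mathcal P_D$, in arbitrary dimensions $q_n$, has a subsequence at distance $o(1)$ from the $B$-bounded functions, for some fixed $B$. The lemma follows: otherwise we could choose $f_n$ violating its conclusion for all $B\le n$.

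The claim is clear for $D\le k$. For $D>k$ we use induction and the notation of the previous proof, with the same reduction by parity. Pass to a subsequence along which all $\omega_\nu$ converge. Take a multi-index of least order with a positive limit. It is nonzero, so we can write it as $\nu'+e_i$. With $Q=\partial^{\nu'}\mathcal E$, we have $\|Q(c_0)\|\to0$, while $\|\lambda\|$ stays away from zero.

By (F2) and Markov's inequality, for each large $n$ we can choose $z_1,\dots,z_N$ such that $|\lambda|\ge1/C$, all coefficients of $G$ are bounded in $L^2(y)$, and $\|Q(G\circ\iota_{\theta_l})\|_{L^2(y)}\to0$ for every $l$. Then (A.2) with $\tilde G=G$ gives

$$\|f_n+\lambda^{-1}\Psi(c_1,\dots,c_{D-1})\|\to0,$$

and $\lambda^{-1}\Psi$ has bounded coefficients. Apply the induction hypothesis to the coefficients of $c_1,\dots,c_{D-1}$ and substitute, using (F1). □

The next lemma is a version of the decomposition of De and Servedio [7]. Put $\ell=2^{k-1}$.

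**Lemma A.2.** *Given $m$, $\eta>0$ and a nonincreasing function $\tau:\mathbb N\to(0,1)$, there is a constant $M_0$ with the following property. From any $m$ members of $\mathcal P_k$ of norm at most one, we can compute in $O(K^3)$ operations a number $m'\le M_0$ and a $\tau(m')$-frame $V$ with at most $m'$ members. Each given polynomial is within $\eta$ of $\mathcal A_\ell(V)$.*

*Proof.* For $k=1$, take an orthonormal basis of the linear parts. We proceed by induction on $k$. Let $P_1^*,\dots,P_m^*$ be the components in $\mathcal H_k$ of the given polynomials $P_1,\dots,P_m$.

Call the symmetrization of $u\otimes v$ an atom, where $u,v$ are unit symmetric tensors of positive orders adding up to $k$. An atom has norm at most one. As a polynomial, it is a bounded multiple of the product of the polynomials of $u$ and $v$, plus a member of $\mathcal P_{k-1}$ of bounded norm. For $P\in\mathcal H_k$, a singular value decomposition gives an atom whose inner product with $P$ is $\rho(P)$.

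For thresholds $1/2=\tau_1\ge\tau_2\ge\cdots$ chosen below, build spaces $\mathcal S_1\subset\mathcal S_2\subset\cdots$ spanned by atoms, with projections $\Pi_j$. At stage $j$, as long as the residual of some $P_i^*$ from the current space has $\rho>\tau_j$, add the corresponding atom. Each addition lowers the sum of the squared residual norms by at least $\tau_j^2$. The new atom is also at distance at least $\tau_j$ from the current space, since the residual is orthogonal to that space. Hence the number of atoms in $\mathcal S_j$, and the coefficients of $\Pi_jP_i^*$ in them, are bounded in terms of $m$ and $\tau_j$.

By Pythagoras' theorem, some $j\le9m/\eta^2+1$ satisfies $\|(\Pi_{j+1}-\Pi_j)P_i^*\|\le\eta/3$ for all $i$. Form the matrix with columns $(I-\Pi_{j+1})P_i^*$, and let $V^*$ be its left singular vectors with singular value above $\eta/3$. Their span is within $\eta/3$ of each column. Since $\rho$ is a seminorm, they satisfy $\rho\le3\sqrt m\,\tau_{j+1}/\eta$.

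The remaining parts $P_i-P_i^*+\Pi_jP_i^*$ are quadratic expressions in a list of members of $\mathcal P_{k-1}$ of norm at most one. The length of the list and the coefficients are bounded in terms of $m$ and $\tau_j$. Apply the induction hypothesis to this list with the function $\tau(\cdot+m)$. By (F1), its accuracy can be chosen so that the quadratic expressions change by at most $\eta/3$. Let $M_j$ be the resulting size bound, which does not depend on $\tau_{j+1}$. Choose $\tau_{j+1}\le\tau_j$ so that

$$3\sqrt m\,\tau_{j+1}/\eta\le\tau(M_j+m).$$

Different chaoses are orthogonal, so the union of this frame with $V^*$ has the required properties. □

The third lemma shows that the matrices (2.5) cannot all be small until the frame explains the signal. It is essential that $\kappa$ does not depend on the size of the frame.

**Lemma A.3.** *Given $B$ and $\eta>0$, there are an even integer $J$, an integer $L_0$ and $\kappa>0$ such that the following holds. For every $m$ and $L\ge L_0$ there is $\tau=\tau(m,L)>0$ with this property. Let $f$ be $B$-bounded, let $V$ be a $\tau$-frame with at most $m$ members, and let $\Pi$ be the projection on $\mathcal A_L(V)$. If $\|f-\Pi f\|\ge\eta$, then there are $a\in\mathcal A_{L_0}(V)$ and $P\in\mathcal P_k$, of norm at most one, with*

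$$\big|E[(f^J-\Pi f^J)\,aP^2]\big|\ge\kappa.$$

*Proof.* Write $f=H(F)$.

*An exactly normal frame.* Let $(\Gamma,\Gamma')$ be jointly normal. Let $\bar F_1,\dots,\bar F_B$ be polynomials of degree at most $\ell$ in $\Gamma'$, with norms at most 2. Put $\bar f=H(\bar F)$ and $U=1+|\bar F|^2$, so that $U\ge c|\bar f|^{2/B}$. Suppose that $E\operatorname{Var}(\bar f|\Gamma)\ge\eta^2/4$.

The conditional variance is a polynomial of bounded degree in $\Gamma$. By (F1) and the inequalities of Paley–Zygmund and Markov, there are constants $c_1,C_1$ and an event of probability at least $c_1>0$ on which

$$\operatorname{Var}(\bar f|\Gamma)\ge\eta^2/8,\qquad E[U|\Gamma]\le C_1.$$

Let $\psi$ be a polynomial of degree at most $B\ell$, and let $x,x'$ be independent standard normal vectors. Then $\nabla\psi(x)^Tx'$ is the derivative at zero of the trigonometric polynomial $\psi(x\cos\theta+x'\sin\theta)$. It is therefore a fixed linear combination of variables distributed as $\psi(x)$. Together with the Gaussian Poincaré inequality, this gives, for $J\ge2$,

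$$C\|\psi\|_J\ge\|\nabla\psi(x)^Tx'\|_J\ge\|N(0,1)\|_J\operatorname{sd}(\psi),$$

with $C$ independent of $J$. On the above event, $v=E[\bar f^J|\Gamma]^{1/J}$ thus tends to infinity uniformly as the even integer $J$ grows. By Jensen's inequality,

$$\operatorname{Cov}(\bar f^J,U|\Gamma)\ge c\,E[|\bar f|^{J+2/B}|\Gamma]-C_1v^J\ge v^J(cv^{2/B}-C_1).$$

Fix $J$ so that this is at least one on the event. Then

$$\max_i\|\operatorname{Cov}(\bar f^J,\bar F_i^2|\Gamma)\|\ge\sqrt{c_1}/B=:3\kappa.$$

Put $L_0=JB\ell+2\ell$. Conditioning on $\Gamma$ does not increase the degree of a polynomial. So these conditional covariances lie in $\mathcal A_{L_0}(\Gamma)$, and the projection $\bar\Pi$ on $\mathcal A_L(\Gamma)$ acts on $\bar f$ and $\bar f^J$ as conditional expectation. Taking $a$ proportional to the conditional covariance, we get

$$\max_i\ \sup_{a\in\mathcal A_{L_0}(\Gamma),\,\|a\|\le1}\big|E[(\bar f^J-\bar\Pi\bar f^J)\,a\bar F_i^2]\big|\ge3\kappa. \tag{A.4}$$

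*A general frame.* Apply Lemma A.2 to $F$, with accuracy $\eta'$ and a function $\tau'$ chosen below. It gives a $\tau'(m')$-frame $V'$ with $m'\le M_0$. Let $F_i'$ be the projection of $F_i$ on $\mathcal A_\ell(V')$.

Consider $\|f-\Pi f\|$ and the left side of (A.4) formed with $(V,F)$. Replacing $F$ by $F'$ changes each by at most $C\eta'$. This follows from (F1) and the fact that $I-\Pi$ is a contraction, so $C$ is independent of $m,L,m'$. Fix $\eta'$ with $C\eta'\le\min(\eta/4,\kappa)$.

Let $(\Gamma,\Gamma')$ be centered normal with the covariance of $(V,V')$. Both diagonal blocks of this covariance are identity matrices. By (F3), when $\rho$ is small on both frames, the Gram matrices of the monomials in $V$ and in $V'$ are close to fixed invertible matrices. In particular, the coefficients of $F'$ as a polynomial in $V'$ are bounded in terms of $m'$. Let $\bar F$ be the same polynomial in $\Gamma'$.

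The two quantities above and the norms $\|F_i'\|$ are continuous functions of these coefficients, those of $H$, and finitely many joint moments. The Gaussian values of these arguments lie in a compact set. By (F3), there is therefore $\tau_*(m,L,m')>0$ such that all these quantities are within $\min(\eta/4,\kappa,1)$ of their Gaussian counterparts whenever $\rho\le\tau_*$ on both frames. We may take $\tau_*$ nonincreasing in $m'$.

Choose $\tau'=\tau_*(m,L,\cdot)$, which determines $M_0$, and put $\tau(m,L)=\tau_*(m,L,M_0)$. Then $\|f-\Pi f\|\ge\eta$ implies the hypothesis of the normal case. Transferring (A.4) back proves the lemma, with $P$ one of the $F_i$. □

**Lemma A.4.** *Given $B,\eta,\alpha$, let $J$ be as in Lemma A.3. There are $\zeta>0$ and tuning constants for Step 2 with the following property. Suppose that $f$ is $B$-bounded, $|T|\le b$ with $b\ge1$, and $\|E[T|Z]-f^J\|\le\zeta$. Then Step 2 for $T$ uses at most $Cb^2K$ observations, and with probability at least $1-\alpha$ it produces a space within distance $\eta$ of $f$. For every input, the space produced consists of polynomials of bounded degree and has bounded dimension.*

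*Proof.* Start with $L=L_0$ and replace $L$ by $\ell(L+2)$ after each round. Compute each new frame by Lemma A.2, with the function $\tau(\cdot,L)$ of Lemma A.3 for the new $L$. We decrease this function so that it is nonincreasing and the Gram matrix of the monomials of degree at most $L$ is close to its Gaussian value. A fixed finite set of coefficient vectors then provides a $\zeta$-net of the unit ball of $\mathcal A_{L_0}(V)$. These are the polynomials $a$ of Step 2.

Consider a round with $\|f-\Pi f\|\ge\eta$, and put $e=f^J-\Pi f^J$. In this paragraph and the next, $C$ depends only on $B,J,L_0,k$. By Lemma A.3 and (F1), some $a$ in the net has $\|a\|\le2$ and

$$\|E[e\,a\,\phi\phi^T]\|_{op}\ge\kappa-C\zeta.$$

By (F4), we can ensure $\|\hat T-\Pi f^J\|\le2\zeta$. The matrix (2.5) is then within $C\zeta$ of $E[e\,a\,\phi\phi^T]$.

Truncate (2.5) to the event $\{|a|\le C_0,\ |\hat T|\le C_0,\ |\phi|^2\le C_0K\}$, which depends only on $Z$. By Hölder's inequality and (F1), this changes the matrix by at most $\zeta$ if $C_0$ is a large constant. By (F5), $O(b^2K)$ observations estimate the truncated matrix within $\zeta$. For small enough $\zeta$, the polynomial $P=\theta_a^T\phi$ therefore satisfies

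$$|E[e\,aP^2]|\ge\kappa/2,\qquad\|aP^2\|\le C.$$

With $\lambda=\pm\kappa/(2C^2)$ of the appropriate sign and $c_2=\kappa^2/(8C^2)$,

$$\|f^J-\Pi f^J-\lambda aP^2\|^2\le\|e\|^2-2c_2.$$

Now $\Pi f^J+\lambda aP^2$ is a polynomial of degree at most $L+2$ in $(V,P)$. Its coefficients are bounded by a constant depending on the round. By (F1), we can choose the accuracy in Lemma A.2 for this round so that the squared distance from $f^J$ to the next space $\mathcal A_L(V)$ is at most $\|e\|^2-c_2$.

The norm $\|f^J\|$ is bounded and $c_2$ does not depend on the round. Hence $\|f-\Pi f\|<\eta$ must occur within a bounded number of rounds. We divide $\alpha$ among the estimations in these rounds. The last assertion follows from the size bounds in Lemma A.2. □

**Lemma A.5.** *Fix $J$, $\zeta>0$ and $\alpha$. Let $W=U+e$, where $U$ is a function of $(X,Z)$ with $\|U\|_{2J+2}$ bounded, and $e$ is independent of $(X,Z)$. Suppose that $|Ee^{\mathrm ise}|\ge1/2$ for $|s|\le1/\sigma'$, where $\sigma'\ge1$. From $C\sigma'^{2J}$ observations we can compute a bounded number of transforms (2.2), each bounded by $C\sigma'^J$. With probability at least $1-\alpha$, one of them satisfies*

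$$\|E[T(W)|X,Z]-U^J\|\le\zeta.$$

*If $J=1$ and $EU=0$, the single transform with $m_1=0$ suffices.*

*Proof.* Take $t=c/\sigma'$ with $c$ small. Let $(m_1,\dots,m_J)$ run through a grid of mesh $c$ covering the possible moments of $U$. Let $\chi$ and $\chi_U$ be the characteristic functions of $W$ and $U$. On $[0,Jt]$ we have $|\chi_U|\ge1/2$ and $|\chi|\ge1/4$. By independence,

$$E[e^{\mathrm isW}|X,Z]\,\frac{\pi(s)}{\chi(s)}=e^{\mathrm isU}\frac{\pi(s)}{\chi_U(s)}=:\psi(s).$$

For the grid point closest to the moments of $U$, the derivatives of $\pi/\chi_U-1$ at zero are $O(c)$ up to order $J$. Therefore

$$|\psi^{(J)}(0)-(\mathrm iU)^J|\le Cc(1+|U|)^J.$$

Also $|\psi^{(J+1)}|\le C(1+|U|)^{J+1}$ on $[0,Jt]$. The $J$th difference quotient of $\psi$ with step $t$ is thus within $Cc$ of $(\mathrm iU)^J$ in $L^2$. For small $c$, this proves the bound with $\zeta/2$ when $\chi$ is used in (2.2).

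With $N\ge C$ observations, replacing $\chi$ by $\hat\chi$ changes $T$ uniformly by at most $Ct^{-J}N^{-1/2}$, with probability at least $1-\alpha$. Finally, $|T|\le Ct^{-J}$ by construction. □

**Proof of Theorem 3.2.** (i) Put $D=kr$ and $\alpha=1/100$, and take $M$ and the sketches from Theorem 3.1. We maintain the property

$$\hat g\in\mathcal C(M,D)\cap\mathcal P_D,\qquad|\hat\beta-\beta|+\operatorname{sd}(\hat g-g)\le\Delta. \tag{A.5}$$

It holds initially with $\Delta=R$. Consider an iteration with $\Delta>\delta$, and put $\sigma'=1+\sigma/\Delta$. Let $\eta\in(0,1)$ be a small constant. We write $C_1$ for constants that depend only on $k,d,r,p,\Lambda$, and in particular not on $\eta$. Put

$$b^*=(\beta-\hat\beta)/\Delta,\qquad f=\{g-\hat g-E(g-\hat g)\}/\Delta.$$

Then $|b^*|\le1$, $\|f\|\le1$ and $f\in\mathcal C(d+M,D)\cap\mathcal P_D$.

*Steps 1 and 2.* For each $B$, let $J=J(B)$ and $\zeta(B)$ be given by Lemma A.4. By (F1), we can choose $\Phi(B)\le\eta$ such that, for every $B$-bounded $f_0$,

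$$\|f-f_0\|\le\Phi(B)\quad\text{implies}\quad\|f^J-f_0^J\|\le\zeta(B)/3.$$

By Lemma A.1, such an $f_0$ exists for some $B\le B_*$, where $B_*$ is a constant. We run Steps 1 and 2 for all $B\le B_*$, and put $s=2\max_{B\le B_*}J(B)+2$.

We have $W_b=U+e$, where

$$U=f+X^T(b^*-b)+\xi/\Delta$$

and $e$ is $\varepsilon/\Delta$ plus a constant. Choose the grid of $b$ fine enough, and the constant in the condition $\|\xi\|_s\le\delta/C$ large enough. Then $\|\xi\|/\Delta\le\eta$, and for the grid point closest to $b^*$ we have $\|U^J-f^J\|\le\zeta(B)/3$ for all $B\le B_*$.

By Lemma A.5 with tolerance $\zeta(B)/3$, one transform satisfies $\|E[T|Z]-f_0^J\|\le\zeta(B)$. By Lemma A.4, the space $\mathcal A$ is within $2\eta$ of $f$. It contains the constants and has bounded dimension and degree.

*Step 3.* By A2, for every $b$ and every square integrable function $v$ of $Z$,

$$\|X^Tb+v(Z)\|^2\ge|b|^2/\Lambda. \tag{A.6}$$

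With (F1), this shows that the span of $X$ and $\mathcal A$ satisfies the hypothesis of (F4). The centered signal in $W_0$ is within $3\eta$ of this span. Apply Lemma A.5 with $J=1$ and then (F4), each with tolerance $\eta$. The fit $X^T\hat b+\hat f$ is then within $6\eta$ of $(X-EX)^Tb^*+f$. By (A.6),

$$|\hat b-b^*|+\operatorname{sd}(\hat f-f)\le C_1\eta,\qquad\|\hat f\|\le C_1.$$

*Step 4.* Put $\tilde g=\hat g+\Delta\hat f$. There is a function $g^*\in\mathcal C(d,r)$, differing from $g$ by a constant, with $\|\tilde g-g^*\|\le C_1\eta\Delta$. The sketches are independent of $\tilde g$ and $g^*$. By (2.4), with probability at least $1-\alpha$,

$$\|\mathsf L_i\tilde g-\mathsf L_ig^*\|\le C_1\eta\Delta,\qquad\|\mathsf L_i\hat f\|\le C_1\qquad(i\le M).$$

Since $\hat g\in\mathcal P_D$, the polynomial $\mathsf L_i\hat g$ lies in $\mathcal P_{k_i}$ and can be computed exactly by interpolation. Estimate the Hermite coefficients of $\mathsf L_i\hat f$ of degree at most $k_i$ by averaging over $CK$ simulated inputs. By (F1), with probability at least $1-\alpha$ this gives polynomials $v_i$ within $\eta$ of the projections of the $\mathsf L_i\hat f$ on $\mathcal P_{k_i}$. Put $u_i=\mathsf L_i\hat g+\Delta v_i$. Since $\mathsf L_ig^*\in\mathcal P_{k_i}$,

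$$\|u_i-\mathsf L_ig^*\|\le C_1\eta\Delta.$$

By Theorem 3.1, $g^*$ and hence $\tilde g$ are within $C_1\eta\Delta$ of the space of polynomials in $u$ of weighted degree at most $D$. This space has bounded dimension and is contained in $\mathcal C(M,D)\cap\mathcal P_D$. By (F4) and (F1), the least squares fit of $\tilde g$ on it, from a bounded number of simulated inputs, is within $C_1\eta\Delta$ of $g^*$.

*Repetition.* We have used eight events, each failing with probability at most $\alpha$. So one run has error at most $C_1\eta\Delta$ with probability above $3/4$. Among $C\log(S/\gamma)$ independent runs, more than half do so, except with probability $\gamma/(2S)$.

Estimate the pairwise distances between the outputs within a factor 2, by medians of means on simulated inputs. By (F1), $C\log(S/\gamma)$ inputs suffice, except with probability $\gamma/(2S)$. As in [13], keep the output whose smallest estimated ball containing more than half of the outputs has the least radius. That radius is at most $4C_1\eta\Delta$, and the ball contains a successful output. The selected output therefore has error at most $9C_1\eta\Delta$. Choosing $\eta\le1/(18C_1)$ gives (A.5) with $\Delta/2$.

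After $S$ iterations the error is at most $\delta$, with probability at least $1-\gamma$. One run uses $N\le CK(1+\sigma/\Delta)^s$ observations, and summing over the runs gives (3.1). Each polynomial in a run is evaluated in $O(K)$ operations through its indices. A run therefore costs $O(NK^2+K^3)$ operations. Including the selections, the total is $O(n^3)$.

(ii) Let $g$ be uniform on the unit sphere of the centered members of $\mathcal P_k$, a space of dimension $K-1$. The data depend on $g$ only through its projection on a subspace of dimension at most $n$, determined by the $Z_i$. Let $g^\perp$ be the remaining component. Then $\|g^\perp\|\le1$ and $E\|g^\perp\|^2\ge1/2$, so $\|g^\perp\|\ge1/2$ with probability at least $1/3$. Given the data, $g^\perp$ is symmetric. At least one of its two signs leads to an error of at least $\|g^\perp\|$. The average failure probability is thus at least $1/6$. □

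**Proof of Theorem 3.3.** The argument follows Donald and Newey [9]. Since $\sqrt{nK}/K\to\infty$, Theorem 3.2 gives $\operatorname{sd}(\hat g-g)=o_P(1)$. We condition on the first sample. The second has $n(1-o(1))$ observations.

Let $\mathbf U$ have rows $X_i-E[X_i|Z_i]$, and let $\mathbf v$ contain the values of $g-\hat g-E(g-\hat g)$. Let $\mathbf P$ be the projection on the span of the basis functions at the design points, and put $\mathbf M=I-\mathbf P$. By B2,

$$\tilde\beta-\beta=(\mathbf U^T\mathbf M\mathbf U)^{-1}\mathbf U^T\mathbf M(\boldsymbol\varepsilon+\mathbf v).$$

Given the $Z_i$, the rows of $\mathbf U$ are independent and centered, with covariance at most $\Lambda I_p$. Consequently,

$$E\operatorname{tr}(\mathbf U^T\mathbf P\mathbf U)\le p\Lambda K,\qquad E|\mathbf U^T\mathbf P\boldsymbol\varepsilon|^2\le\sigma^2p\Lambda K,\qquad E|\mathbf U^T\mathbf M\mathbf v|^2\le p\Lambda n\operatorname{sd}(\hat g-g)^2.$$

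By A2, the rows of $\mathbf U$ have bounded fourth moments. Hence $\mathbf U^T\mathbf M\mathbf U/n=\Sigma+o_P(1)$ and

$$\sqrt n(\tilde\beta-\beta)=\Sigma^{-1}n^{-1/2}\mathbf U^T\boldsymbol\varepsilon+o_P(1).$$

The same moment bound and B1 give the Lindeberg condition, which completes the proof. □

**Remark A.6.** For matrices of low rank, the derivatives of a determinantal equation are minors. Choosing the derivative of largest norm in the proof of Theorem 3.1 is then analogous to the maximal volume principle of Goreinov and Tyrtyshnikov [12].
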